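# Variable Selection at the Hellinger Rate for Every Log-Concave Likelihood under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study exact variable selection when the response depends on $p$ Gaussian covariates through a $q$-sparse linear index and the negative log-likelihood is convex in that index. Let $B$ be the standard deviation of the index and $d$ the smallest magnitude of a nonzero coefficient. Let $h$ be the Hellinger distance between two such models whose indices have standard deviation $B$ and differ by $\sqrt{2q}\,d$ in root mean square.

We give a polynomial-time algorithm that recovers the support from $Cq\log p/h^2$ observations. We assume that the unknown covariance has eigenvalues bounded above and below, that $q$ is known up to a constant factor, and that $n$, $B$ and $1/d$ are at most polynomial in $p$. The constant $C$ does not depend on the likelihood, and no smoothness or margin condition is needed. For binary responses the link need not be known, and for linear regression the error density need not be known.

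For $2\le q\le\sqrt p$ we prove a lower bound under a width condition, which all monotone binary links satisfy. It matches up to a factor $1+(qd^2/B^2)\log n$ in general, and up to a constant for the logistic, sign and additive-noise models. In particular, the sample complexity of variable selection in logistic regression is of order $(1+B)(1+\sqrt q\,d)\,d^{-2}\log p$ at every signal strength $B$, whenever this quantity is polynomial in $p$.

**Keywords:** variable selection, logistic regression, convex loss, log-concavity, oracle estimator, CCCP, one-bit compressed sensing.

# Chapter 1. Introduction

## 1.1 Overview

Nonconvex penalties are used in order to compute the oracle estimator, which is the fit on the true support. Choi [2019] showed that the calibrated concave-convex procedure (CCCP) of Wang et al. [2013] does this in the logistic model with bounded covariates. The conditions of that theorem require $n\gg q^2\log p/d^2$, and its proof uses a margin condition, that is, a quadratic lower bound on the excess risk. The thesis leaves open the extension to a general convex loss and the choice of the tuning parameter.

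The margin condition is the main obstacle. It deteriorates as the logistic signal grows. For noiseless labels, quantized responses or uniform errors, the loss has no useful quadratic approximation at all. We therefore ask whether convexity of the negative log-likelihood is by itself enough for efficient selection at the best sample size.

For Gaussian covariates we obtain three results, under the conditions listed in the abstract and in Section 3.3.

1. For every log-concave likelihood, $Cq\log p/h^2$ observations suffice for exact selection in polynomial time (Theorem 1). The tuning parameters do not depend on $B$, on $d$ or on the likelihood.
2. Under the width condition, no method can use fewer observations, apart from a factor $C\{1+(qd^2/B^2)\log n\}$ (Theorem 2).
3. For the logistic, sign and additive-noise models the two bounds agree up to constants (Theorem 2 and Corollary 1). In these models the algorithm is not told the link or the error density.

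The main tool is an inequality for one-dimensional posteriors (Lemma 1). It implies that, under log-concavity, the posterior mean of a Gaussian index captures a fixed fraction of the Hellinger information in the response. This reduces the problem to a sequence of penalized least squares fits, at the cost of a constant factor in the sample size.

## 1.2 Outline of the paper

Chapter 2 reviews earlier work. Chapter 3 gives the algorithm, the assumptions, the theorems and their proofs. Chapter 4 computes the sample complexity in specific models, and Chapter 5 concludes.

# Chapter 2. Literature Review: Variable Selection beyond Least Squares

## 2.1 Nonconvex penalized likelihood

Multi-stage and folded concave methods reach the oracle estimator at signal strength $d\asymp\sqrt{\log p/n}$ in linear regression [Zhang, 2013; Wang et al., 2014]. Extensions to smooth losses assume local curvature and further restrictions on the sparsity or the design [Fan et al., 2014, 2018; Loh and Wainwright, 2017]. They do not identify the dependence on $B$. With Gaussian covariates, the logistic oracle estimator itself needs $n\gtrsim Bq$ in order to exist [Chardon et al., 2024].

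## 2.2 Single-index and binary models

Under Gaussian design, a linear fit to a nonlinear response estimates a multiple of the index vector [Brillinger, 1982]. Plan and Vershynin [2016] and Neykov et al. [2016] use this fact for sparse estimation and selection. The accuracy of such a fit to binary labels stops improving once $B$ is of order one.

Optimal or nearly optimal $\ell_2$ rates are known for dense logistic regression [Hsu and Mazumdar, 2024; Chen and Mazumdar, 2026]. Efficient sparse algorithms are known for sign, logistic, probit and quantized responses [Matsumoto and Mazumdar, 2022, 2025; Chen and Yuan, 2024]. An $\ell_2$ bound gives selection only when the total error is below $d$. Our theorem gives selection when the attainable total error is $\sqrt q\,d$.

Mazumdar and Sangwan [2025] obtain efficient and optimal selection when the nonzero coefficients are equal. For the logistic model, this is the boundary case $B=\sqrt q\,d$ of our formula.

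## 2.3 General likelihoods

Hellinger rates for general models are classically attained by exhaustive testing [Birgé, 1983]. Scarlett and Cevher [2017] give mutual information conditions for support recovery, with independent covariates, a prior on the coefficients and an exhaustive decoder. Barbier et al. [2019] treat general likelihoods when $n$ is proportional to $p$ and the prior is known. Adaptation to an unknown error density is studied in low dimension by Feng et al. [2024] and Compton and Valiant [2025]. We know of no earlier efficient selection guarantee at the Hellinger rate that is uniform over log-concave likelihoods.

## 2.4 Sources of the ideas used here

- The posterior mean in (3.3) is the output function of generalized approximate message passing [Rangan, 2011] and the smoothed score of Gupta et al. [2022]. See also Damian et al. [2024].
- Working at shrinking scales follows Awasthi et al. [2017].
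- The contraction argument for the CCCP is that of Zhang [2013].
- The dyadic approximation of monotone sequences goes back to Birgé [1987].
- Artificial covariates were used for tuning by Wu et al. [2007].
- Lemma 1 is in the spirit of Gaussian stability theorems such as that of Courtade and Fathi [2020].

# Chapter 3. Calibrated selection for log-concave likelihoods

## 3.1 Introduction

We observe $n$ independent copies of $(x,y)$. The covariate is $x\sim N(0,\Sigma)$ in $\mathbb R^p$. Given $x$, the response has density $f(y\mid x^T\beta^*)$ with respect to a fixed $\sigma$-finite measure. Write $\|v\|_\Sigma^2=v^T\Sigma v$ and
$$S=\operatorname{supp}\beta^*,\qquad q=|S|\ge1,\qquad d=\min_{j\in S}|\beta_j^*|,\qquad B=\|\beta^*\|_\Sigma .$$
Norms and angles without a subscript are Euclidean. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$.

For $0\le r\le1$, let $Z,Z'$ be jointly standard normal with correlation $1-r^2$, and define
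$$\Psi=H^2\big(f(\cdot\mid BZ),\,f(\cdot\mid BZ')\big),\qquad h_B(r)^2=E\Psi. \tag{3.1}$$
Thus $h_B(r)$ is the Hellinger distance between the laws of $(x,y)$ under two parameters of $\Sigma$-length $B$ at $\Sigma$-distance $\sqrt2Br$.

Expand the Hilbert-space-valued function $z\mapsto\sqrt{f(\cdot\mid Bz)}$ in Hermite polynomials. This gives $h_B(r)^2=2\sum_k a_k\{1-(1-r^2)^k\}$ with $a_k\ge0$. So $h_B(r)^2$ is a concave nondecreasing function of $r^2$ that vanishes at zero. In particular,
$$h_B(tr)\ge t\,h_B(r)\qquad(0\le t\le1). \tag{3.2}$$

Suppose that $f(y\mid\cdot)$ is log-concave. Let $G\sim N(0,1)$, and let $y$ be drawn from $f(\cdot\mid t+\sigma G)$. The posterior mean of $G$ is
$$m(y;t,\sigma)=\frac{E[G f(y\mid t+\sigma G)]}{E f(y\mid t+\sigma G)}. \tag{3.3}$$

A law whose density with respect to $N(0,1)$ is log-concave has variance at most one [Brascamp and Lieb, 1976]. Applying this to all exponential tilts of the posterior gives
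$$E[e^{u(G-m)}\mid y]\le e^{u^2/2}\qquad(u\in\mathbb R). \tag{3.4}$$
Differentiating the posterior mean of $t+\sigma G$ gives $\sigma\partial_tm=\operatorname{Var}(G\mid y)-1$ and $\sigma\partial_\sigma m=\operatorname{Cov}(G,G^2\mid y)-m$. Hence, for an absolute constant $C$,
$$-1\le\sigma\,\partial_tm\le0,\qquad \sigma|\partial_\sigma m|\le3|m|+C. \tag{3.5}$$

## 3.2 The proposed algorithm

We consider three cases.

- **(I)** The likelihood $f$ is known.
- **(II)** The response is binary and $f$ is unknown.
- **(III)** The model is additive, $f(y\mid t)=f_0(y-t)$, and $f_0$ is unknown.

The inputs are a sparsity bound $s$, a range parameter $A\ge1$, and penalty parameters $\lambda$ and $a$.

Append to every observation an independent $N(0,1)$ covariate, indexed by $0$. Extend $\beta^*$ by $\beta_0^*=0$, and extend $\Sigma$ accordingly. Split the data into three parts of size $N=\lfloor n/3\rfloor$. The symbol $X$ denotes the $N\times(p+1)$ design matrix of the part in use.

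A *pilot* is a vector $\vartheta=(\rho,\theta)\in\mathbb R\times\mathbb R^p$ with $0<\rho\le1$, $\|\theta\|\le1$ and $\|\theta\|_0\le s$. Its fitted index is $w=X\vartheta$. We write $\theta^{(j)}$ for $\theta$ with its $j$th entry set to zero.

**Working responses.** Let $1\le M\le N$ and $L=\lfloor\log_2M\rfloor$. A *staircase* is a nonincreasing vector in $\mathbb R^M$ with the following properties:

- its values lie in $\{1,2^{-1},\dots,2^{-L},0\}$;
- it is constant on each of the blocks $\{1\},(1,2],(2,4],\dots,(2^{L-1},2^L]$;
- it is zero after position $2^L$.

There are at most $\binom{2L+2}{L+1}\le4N^2$ staircases. For each pilot, define a dictionary $\mathcal D(\vartheta)\subset\mathbb R^N$ as follows.

- In case (I), take the vectors $(m(y_i;bw_i,\sigma))_{i\le N}$, where $b$ and $\sigma>0$ are multiples of $p^{-3A}$ of magnitude at most $p^{3A}$.
- In case (II), choose a label, and sort the observations with that label by increasing or decreasing $w_i$. Place a staircase on this list, and zeros on the other observations.
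- In case (III), sort all observations by increasing or decreasing $y_i-bw_i$, and place a staircase on the list. The order changes at fewer than $N^2$ values of $b$. Use one $b$ from each interval of the complement of these values.

Discard zero vectors and rescale the others to length $\sqrt N$. The dictionary depends only on $(y,w)$, and for large $p$ it has at most $p^{13A}$ members when $n\le p^A$.

**Algorithm 1.** Put $r_k=2^{-k}$ and $K=\lceil A\log_2p\rceil$.

*Step 1: calibration, on the first part.* Start from $\theta_0=e_1$. For $k=0,\dots,K-1$ and each $z\in\mathcal D(r_k,\theta_k)$, compute
$$\hat\gamma\in\operatorname*{argmin}_\gamma\Big\{\frac{\|z-X\gamma\|^2}{2N}+\lambda\|\gamma\|_1\Big\},\qquad u(z)=\hat\gamma_{1:p}-\frac{\hat\gamma_0}{r_k}\,\theta_k .$$
Take the longest $u(z)$, keep its $s$ entries of largest magnitude, and normalize it. Round the entries to multiples of $p^{-A-2}$ and normalize again. The result is $\theta_{k+1}$. If there is no nonzero $u(z)$, put $\theta_{k+1}=\theta_k$.

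*Step 2: CCCP, on the second part.* For $k\le K$ put $J_k=\{0\}\cup\operatorname{supp}\theta_k$. For each $z\in\mathcal D(r_k,\theta_k)$, start from $\gamma^{(0)}=0$ and perform $\lceil\log_2s\rceil+2$ updates
$$\gamma^{(l+1)}\in\operatorname*{argmin}_\gamma\Big\{\frac{\|z-X\gamma\|^2}{2N}+\sum_{j\notin J_k}\big(\lambda-|\gamma_j^{(l)}|/a\big)_+|\gamma_j|\Big\}.$$
This is the CCCP for the minimax concave penalty. Record the union of $J_k$ and the final support if it has at most $3s$ elements. Let $\mathcal T$ be the collection of recorded sets.

*Step 3: testing, on the third part.* Let $1\le j\le p$, $T,T'\in\mathcal T$, $k\le K$ and $z\in\mathcal D(r_k,\theta_k^{(j)})$. Regress $z$ by least squares on the columns in $T\cup T'\cup J_k\cup\{j\}$. Let $t_j(T,T')$ be the largest magnitude of the $j$th coefficient over all such $k$ and $z$. Output
$$\hat S=\Big\{j:\ \min_{T\in\mathcal T}\,\max_{T'\in\mathcal T}\,t_j(T,T')>\lambda\Big\},$$
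or the empty set if $\mathcal T$ is empty.

The artificial covariate has a known true coefficient of zero. Its fitted coefficient therefore shows how much of the pilot must be subtracted in Step 1.

The algorithm solves $p^{O(A)}$ least squares and weighted LASSO problems. In case (I), we count an evaluation of the one-dimensional integrals in (3.3) as one operation.

## 3.3 Assumptions

**(A1)** The covariates are $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[\Lambda^{-1},\Lambda]$ for a known $\Lambda\ge1$.

**(A2)** For every $y$, the function $t\mapsto f(y\mid t)$ is log-concave, with the value zero allowed. One of the cases (I)–(III) holds.

**(A3)** We have $q\le s\le p$ and $n\le p^A$. In case (I), we also have $p^{-A}\le B\le p^A$.

Condition (A2) says that the loss $-\log f$ is convex. It covers canonical generalized linear models, probit and Tobit models, interval quantizers, and linear regression with any log-concave error density.

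The last condition is used only for the lower bound.

**(A4)** *Width condition.* For every $y$ and $t$, there is an interval of length $\sqrt q\,d$ containing $t$ on which $f(y\mid\cdot)\ge f(y\mid t)/2$.

Condition (A4) holds whenever each $f(y\mid\cdot)$ is monotone, and hence for all monotone binary links. In case (III), it holds if the interval $\{f_0\ge\frac12\sup f_0\}$ is longer than $\sqrt q\,d$. Some such condition is necessary, because exhaustive search solves noiseless linear regression from $2q$ observations.

## 3.4 Theoretical properties

**Theorem 1.** *Assume (A1)–(A3). There are constants $C_0$ and $C$, depending only on $\Lambda$ and $A$, with the following property. Run Algorithm 1 with $\lambda=C_0\sqrt{\log p/n}$ and $a=512\Lambda$. Let $r\in[p^{-A},1]$ satisfy*
$$n\,h_B(r)^2\ge Cs\log p. \tag{3.6}$$
*Then, with probability at least $1-C/p$:*

1. *$\sin\angle(\theta_k,\beta^*)\le r$ for $k=\lceil\log_2(1/r)\rceil$;*
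2. *if $d\ge Br/\sqrt s$, then $\hat S=S$.*

*In the second case, refitting any loss on $\hat S$ gives the oracle estimator for that loss, whenever it exists.*

The algorithm does not use $r$. The statement in the abstract follows by taking $r=\min(1,\sqrt q\,d/B)$.

*Proof.* We use Lemmas 2 and 3, which are proved below. We may assume that $p$ exceeds a constant depending on $\Lambda$ and $A$. Put
$$h=h_B(r),\qquad \kappa=\frac1{64\Lambda},\qquad \varepsilon=\frac{8\sqrt s\,\lambda}{\kappa},\qquad k_*=\lceil\log_2(1/r)\rceil .$$
We fix $C_0$ first, as in Lemma 3. By (3.6), we can then make $h/\varepsilon$ and $N/(s\log p)$ as large as we wish by increasing $C$.

Theorem 1 of Raskutti et al. [2010] implies that, with probability at least $1-c'e^{-cN}$,
$$\|Xv\|/\sqrt N\ge\tfrac14\|v\|_\Sigma-9\sqrt{\Lambda\log(p+1)/N}\,\|v\|_1\qquad\text{for all }v.$$
We may therefore assume that all three parts of the data satisfy
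$$\|Xv\|^2/N\ge\kappa\|v\|^2\qquad\text{whenever }\|v\|_1\le8\sqrt s\,\|v\|. \tag{3.7}$$

**Geometry of a pilot.** For $\vartheta=(\rho,\theta)$, let $\mathcal E=\operatorname{span}(\vartheta,\beta^*)$. This space has dimension two because $\rho>0=\beta_0^*$. For $\gamma\in\mathcal E$, let $c(\gamma)$ be the coefficient of $\beta^*$ in the basis $(\vartheta,\beta^*)$.

Let $\sigma(\vartheta)$ be the $\Sigma$-distance from $\beta^*$ to the line $\mathbb R\vartheta$. Then $|c(\gamma)|\sigma(\vartheta)$ is the $\Sigma$-distance from $\gamma$ to that line. For a working response $z$, define
$$\gamma_z=\operatorname*{argmin}_{\gamma\in\mathcal E}\|z-X\gamma\|.$$

Since $\sin^2\angle(\vartheta,\beta^*)\ge\rho^2/2$,
$$\sigma(\vartheta)\ge\frac{B\rho}{\sqrt2\,\Lambda}. \tag{3.8}$$
Suppose that $\|\theta\|=1$ and $\sin\angle(\theta,\beta^*)\le\rho$. Subtracting $\theta^T\beta^*$ times the pilot from $\beta^*$ gives
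$$\sigma(\rho,\theta)\le2\sqrt\Lambda\,\rho\|\beta^*\|,\qquad \sigma(\rho,\theta^{(j)})\le\sqrt\Lambda\,\big(2\rho\|\beta^*\|+|\beta_j^*|\big). \tag{3.9}$$

**Step 1.** Because of the rounding, all iterates lie in a fixed set of at most $p^{(A+4)s}$ vectors. By a union bound, Lemma 2 and Lemma 3(a) hold simultaneously for all these vectors, all $k\le k_*$ and all dictionary members, with probability at least $1-1/p$.

We show by induction that $\sin\angle(\theta_k,\beta^*)\le r_k$ for $k\le k_*$. This is trivial for $k=0$. Assume it for some $k<k_*$, and put $e=\hat\gamma-\gamma_z$. Then $\|e\|\le\varepsilon$ and
$$u(z)=c(\gamma_z)\beta^*+e_{1:p}-\frac{e_0}{r_k}\theta_k .$$
Hence every $u(z)$ is within $2\varepsilon$ of the line $\mathbb R\beta^*$. For the member $z$ supplied by Lemma 2, (3.9) gives
$$\|u(z)\|\ge\frac1{r_k}\Big(\frac{c_1h}{2\sqrt\Lambda}-2\varepsilon\Big)\ge\frac{20\varepsilon}{r_k}.$$

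The longest $u(z)$ is therefore within $2\varepsilon$ of a multiple $u^\circ$ of $\beta^*$ with $\|u^\circ\|\ge18\varepsilon/r_k$. Since $u^\circ$ is $s$-sparse, the best $s$-sparse approximation of $u(z)$ is within $4\varepsilon$ of $u^\circ$. The sine of its angle with $\beta^*$ is at most $r_k/4$. Rounding adds at most $p^{-A-1}\le r_k/4$. This completes the induction and proves part 1.

**Size of a true coefficient.** From now on assume $d\ge Br/\sqrt s$. Put $\theta=\theta_{k_*}$ and $\rho=r_{k_*}\in(r/2,r]$. For $j\in S$, consider the pilot $\vartheta=(\rho,\theta^{(j)})$. By (3.9),
$$\sigma(\vartheta)\le3\Lambda\sqrt s\,|\beta_j^*|.$$

Let $z$ be supplied by Lemma 2. Let $\gamma^\circ=\gamma'+\delta$ be its least squares fit on a set $U$ as in Lemma 3(b). Then $|c(\gamma')|\sigma(\vartheta)\ge c_1h-\varepsilon$. Since $\vartheta_j=0$, we have $\gamma'_j=c(\gamma')\beta_j^*$. Therefore
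$$|\gamma_j^\circ|\ge\frac{c_1h-\varepsilon}{3\Lambda\sqrt s}-\frac\lambda4\ge2a\lambda. \tag{3.10}$$

**Step 2.** Condition on the first part of the data. Put $J=J_{k_*}$ and $U=J\cup S$, so that $|U|\le3s$. Apply Lemmas 2 and 3(b) to the pilot $(\rho,\theta)$. For $j\in S\setminus J$ we have $\theta^{(j)}=\theta$, so (3.10) holds for all these $j$ with a single $z$. We show that the CCCP for this $z$ ends at $\gamma^\circ$.

At a given update, let $\ell_j$ be the penalty weights, and define
$$\mathcal B=\{j\in S\setminus J:\ell_j>0\}\cup\{j\notin U:\ell_j<\lambda/2\}.$$
Initially $|\mathcal B|\le s$. Let $v$ be the new iterate minus $\gamma^\circ$. The gradient of the loss at $\gamma^\circ$ vanishes on $U$ and is at most $\lambda/4$ in magnitude elsewhere. Comparing objective values gives
$$\frac{\|Xv\|^2}{2N}\le\lambda\|v_{\mathcal B}\|_1-\frac\lambda4\|v_{(U\cup\mathcal B)^c}\|_1 .$$
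If $|\mathcal B|\le s$, then $\|v\|_1\le\|v_U\|_1+5\|v_{\mathcal B}\|_1\le8\sqrt s\,\|v\|$. By (3.7),
$$\|v\|\le2\lambda\sqrt{|\mathcal B|}/\kappa.$$

By (3.10), every index in the next set $\mathcal B'$ has $|v_j|\ge a\lambda/2$. Hence
$$|\mathcal B'|\le\frac{16|\mathcal B|}{(a\kappa)^2}=\frac{|\mathcal B|}4 .$$
The set is empty by the last update, which then returns $\gamma^\circ$. Thus $T^\circ=J\cup S$ belongs to $\mathcal T$.

**Step 3.** Condition on the first two parts. There are at most $p^{45A}$ regressions. Apply Lemma 3(b) to all those whose column set contains $S$, and apply Lemma 2 to the pilots $(\rho,\theta^{(j)})$.

Let $j\notin S$, and take $T=T^\circ$. For every pilot used to test $j$, all vectors in $\mathcal E$ have $j$th entry zero. Hence $t_j(T^\circ,T')\le\lambda/4$ for every $T'$, and $j\notin\hat S$.

Let $j\in S$. For every $T$, take $T'=T^\circ$ and $k=k_*$. By (3.10), $t_j(T,T^\circ)>\lambda$. Hence $j\in\hat S$.

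The total probability of the excluded events is at most $C/p$. ∎

The next lemma is the source of the uniformity over likelihoods. Let $\nu=N(0,1)$.

**Lemma 1.** *There are absolute constants $c,C>0$ and a bounded continuous function $\varphi$ with $\int\varphi\,d\nu=1$ such that the following holds. If $\mu=L\nu$ is a probability measure with $L$ log-concave and with mean $m$, then*
$$c\,H^2(\mu,\nu)\le\int\varphi\,d\mu-1+C\min(m^2,1). \tag{3.11}$$
*Consequently, under (A2), if $G,G'$ are independent $N(0,1)$ variables and $y\sim f(\cdot\mid t+\sigma G)$, then*
$$E\,H^2\big(f(\cdot\mid t+\sigma G),\,f(\cdot\mid t+\sigma G')\big)\le C'\,E\min\{m(y;t,\sigma)^2,1\}, \tag{3.12}$$
*where $C'$ is an absolute constant.*

*Proof.* Let $\varphi$ be the density of $N(0,\tau^2)$ with respect to $\nu$, where $\tau\in(0,1)$ is chosen below. Put
$$\Delta(\mu)=\int\varphi\,d\mu-1=EL(\tau G)-1.$$

If $0$ is interior to $\{L>0\}$, let $\alpha$ be the right derivative of $\log L$ at $0$, and write
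$$L(g)=L(0)e^{\alpha g-D(g)},\qquad \delta=E\big[1-e^{-D(G+\alpha)}\big].$$
Here $D$ is convex with values in $[0,\infty]$, and $D(0)=0$. Since $\mu$ has mass one,
$$L(0)e^{\alpha^2/2}(1-\delta)=1. \tag{3.13}$$
Call $\mu$ *nearly Gaussian* if this representation exists with $|\alpha|\le1$ and $\delta\le1/256$.

**Case 1: $\mu$ is nearly Gaussian.** Each of the events $G+\alpha\ge1$ and $G+\alpha\le-1$ has probability at least $1/50$. Since $D$ is monotone on each half-line, $1-e^{-D(\pm1)}\le50\delta$, and so $D(\pm1)\le100\delta$. By convexity, $D(g)\le100\delta|g|$ on $[-1,1]$.

Let $V=\tau G+\alpha\tau^2$. Outside $[-1,1]$, the density of $V$ is at most $\eta(\tau)$ times that of $G+\alpha$, where $\eta(\tau)\to0$ as $\tau\to0$, uniformly in $|\alpha|\le1$. Therefore
$$E\big[1-e^{-D(V)}\big]\le\{200\tau+\eta(\tau)\}\delta.$$
Fix $\tau$ so that the right side is at most $\delta/8$. By (3.13),
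$$EL(\tau G)=L(0)e^{\alpha^2\tau^2/2}Ee^{-D(V)}\ge e^{-\alpha^2/2}\,\frac{1-\delta/8}{1-\delta}\ge1+\frac{7\delta}8-\alpha^2 .$$

Hölder's inequality gives
$$|m-\alpha|=\frac{\big|E[G(1-e^{-D(G+\alpha)})]\big|}{1-\delta}\le2\delta^{3/4}.$$
Hence $\alpha^2\le2m^2+\delta/2$ and $\Delta(\mu)\ge3\delta/8-2m^2$.

On the other hand, $H^2(\mu,N(\alpha,1))$ is at most the $L^1$ distance between the two densities, which is at most $2\delta$. Also $H^2(N(\alpha,1),\nu)\le\alpha^2/4$. Thus $H^2(\mu,\nu)\le5\delta+m^2$. Since $m^2\le2$ in this case, (3.11) follows.

**Case 2: $\mu$ is not nearly Gaussian.** We first show that any centered law $L\nu$ with $L$ log-concave satisfies $\Delta\ge0$, with equality only for $\nu$. Its mean $0$ is interior to its support. Jensen's inequality gives $\log L(0)\ge\int L\log L\,d\nu$. Using log-concavity and then Jensen's inequality again,
$$EL(\tau G)\ge\int_{L>0}\Big(\frac{L(0)}{L}\Big)^{1-\tau}L\,d\nu\ge\exp\Big\{(1-\tau)\Big(\log L(0)-\int L\log L\,d\nu\Big)\Big\}\ge1 .$$
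Equality in the middle step forces $L$ to be constant on its support interval $I$. Equality in the first step then forces $\nu(I/\tau)=\nu(I)$. Since $0$ is interior to $I$, this means $I=\mathbb R$.

We now claim that there is $c_2\in(0,1)$ such that, in Case 2, $|m|\le c_2$ implies $\Delta(\mu)\ge c_2$. Otherwise there are laws $\mu_k=L_k\nu$, none nearly Gaussian, with means tending to zero and $\limsup\Delta(\mu_k)\le0$. Their variances are at most one. A subsequence therefore converges weakly to a centered law $\mu_\infty$ with $\int\varphi\,d\mu_\infty\le1$. This law is not a point mass, because $\varphi(0)=1/\tau>1$.

A nondegenerate weak limit of log-concave laws on $\mathbb R$ has a log-concave density, and the densities converge almost everywhere [Borell, 1974; Cule and Samworth, 2010]. Hence $\mu_\infty=L_\infty\nu$ with $L_\infty$ log-concave. By the equality case above, $\mu_\infty=\nu$.

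The concave functions $\log L_k$ then converge to zero locally uniformly. It follows that $L_k(0)\to1$ and $\alpha_k\to0$, and (3.13) gives $\delta_k\to0$. So $\mu_k$ is eventually nearly Gaussian, a contradiction.

The claim gives (3.11) for $|m|\le c_2$, since $H^2\le2$. For $|m|>c_2$, it follows from $\Delta\ge-1$ by taking $C\ge2/c_2^2$.

**Proof of (3.12).** Apply (3.11) to the posterior $\mu_y=L_y\nu$ of $G$. The posteriors average to $\nu$, so $E\Delta(\mu_y)=0$. Hence $c\,EH^2(\mu_y,\nu)\le C\,E\min(m^2,1)$. The left side of (3.12) equals
$$2E\Big[1-\Big(\int\sqrt{L_y}\,d\nu\Big)^2\Big]\le2EH^2(\mu_y,\nu).\qquad∎$$

**Lemma 2.** *Under the conditions of Theorem 1, with $C$ and $p$ sufficiently large, fix a pilot $\vartheta=(\rho,\theta)$ with $\rho\ge r/2$. With probability at least $1-p^{-50As}$, some $z\in\mathcal D(\vartheta)$ satisfies*
$$|c(\gamma_z)|\,\sigma(\vartheta)\ge c_1h,$$
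*where $c_1>0$ depends only on $\Lambda$.*

*Proof.* Write $X\beta^*=bw+\sigma G$, where $\sigma=\sigma(\vartheta)$ and $G\sim N(0,I_N)$ is independent of $w$. Let $m\in\mathbb R^N$ have entries $m_i=m(y_i;bw_i,\sigma)$.

The average of the left side of (3.12) over $t=bw_i$ is $h_B(\sigma/B)^2$. By (3.8) and (3.2), this is at least $h^2/(3\Lambda)^2$. Apply the Chernoff bound to the independent variables $\min(m_i^2,1)$. For suitable $c,c_1>0$ depending on $\Lambda$, we obtain
$$\|m\|\ge32t,\qquad t=c_1\sqrt N\,h, \tag{3.14}$$
with probability at least $1-e^{-cNh^2}$.

We next find a dictionary member with
$$|z^Tm|\ge\tfrac18\|z\|\,\|m\|. \tag{3.15}$$

*Case (I).* We have $p^{-2A}/(3\Lambda)\le\sigma\le p^A$ and $|b|\le2\sqrt\Lambda\,p^{2A}$. Some grid point $(b',\sigma')$ is therefore within $O(p^{-A}\sigma)$ of $(b,\sigma)$. By (3.5) and Grönwall's inequality, the corresponding vector $m'$ satisfies
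$$\|m'-m\|=O(p^{-A})\big(\sqrt N+\|m\|+\|w\|\big).$$
Here $N\le p^A$, $\|m\|\ge1$, and $\|w\|^2\le4\Lambda N$ with probability at least $1-e^{-cN}$. So $\|m'-m\|\le\|m\|/2$, which gives (3.15).

*Cases (II) and (III).* First let $v\ge0$ be nonincreasing with $v_1=1$. On the block ending at $2^l$, round $v_{2^l}$ down to an allowed value. This gives a staircase $g$ with $0\le g\le v$ and $g_1=1$. Moreover,
$$\|v\|^2\le\sum_{l=0}^L2^lv_{2^l}^2\le8\|g\|^2+2\le10\|g\|^2 .$$
Thus $g^Tv\ge\|g\|^2\ge\|g\|\|v\|/4$.

In case (II), (3.5) shows that $m_i$ is monotone in $w_i$ within each label. In case (III), it shows that $m_i$ is a nondecreasing function of $y_i-bw_i$. Split $m$ by sign, and in case (II) also by label. One of the at most four pieces has norm at least $\|m\|/2$. Its absolute value is nonincreasing along one of the lists used in the dictionary. The corresponding staircase is supported within that piece, and so satisfies (3.15).

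*Conclusion.* Choose such a $z$ as a function of $(y,w)$. For the calculation, change its sign if needed so that $z^Tm\ge4t\sqrt N$. Given $(y,w)$, the $G_i$ are independent and satisfy (3.4). Hence $z^TG\ge3t\sqrt N$ except with probability $e^{-t^2/2}$.

Let $G^\perp$ be the residual of $G$ after projection on $w$. Since $w^TG/\|w\|\sim N(0,1)$, we have $z^TG^\perp\ge2t\sqrt N$ except with a further probability $2e^{-t^2/2}$. Also $\|G^\perp\|^2\le2N$ except with probability $e^{-cN}$. Therefore
$$c(\gamma_z)\,\sigma=\frac{z^TG^\perp}{\|G^\perp\|^2}\ge\frac t{\sqrt N}=c_1h.$$
By (3.6), the failure probabilities sum to at most $p^{-50As}$. ∎

**Lemma 3.** *Assume (A1), and let $C_0$ be sufficiently large in terms of $\Lambda$ and $A$. Fix a pilot $\vartheta$, and let $z$ be any function of $(y,w)$ with $\|z\|\le\sqrt N$. On the event (3.7), the following statements hold.*

*(a) Outside an event of probability $p^{-50As}$, every LASSO solution satisfies $\|\hat\gamma-\gamma_z\|\le\varepsilon$.*

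*(b) Fix $U\supseteq S\cup\operatorname{supp}\vartheta$ with $|U|\le9s$. Outside an event of probability $p^{-50A}$, the least squares fit on $U$ is $\gamma^\circ=\gamma'+\delta$, where*
$$\gamma'\in\mathcal E,\qquad\|\gamma'-\gamma_z\|_\Sigma\le\varepsilon,\qquad\|\delta\|_\infty\le\frac\lambda4,\qquad\frac{\|X^T(z-X\gamma^\circ)\|_\infty}N\le\frac\lambda4 .$$

*Proof.* Let $P$ be the $\Sigma$-orthogonal projection onto $\mathcal E$. The Gaussian matrix $X(I-P)$ is independent of $(XP,y)$. The residual $z-X\gamma_z$ is a function of $(XP,y)$, is orthogonal to the columns of $XP$, and has norm at most $\sqrt N$. Consequently,
$$\xi=X^T(z-X\gamma_z)/N$$
is conditionally a centered Gaussian vector with covariance at most $\Lambda I/N$.

(a) A chi-square bound and a union bound over subsets show that the $s$ largest entries of $\xi$ have Euclidean norm at most $\sqrt s\,\lambda/2$, with the stated probability. Then
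$$|\xi^Tv|\le\frac\lambda2\big(\sqrt s\,\|v\|+\|v\|_1\big)\qquad\text{for all }v.$$
The vector $\gamma_z$ is $3s$-sparse. For $v=\hat\gamma-\gamma_z$, comparing objective values gives
$$\frac{\|Xv\|^2}{2N}\le4\lambda\sqrt s\,\|v\|-\frac\lambda2\|v\|_1 .$$
Hence $\|v\|_1\le8\sqrt s\,\|v\|$, and (3.7) gives $\|v\|\le\varepsilon$.

(b) In this part, implied constants depend only on $\Lambda$ and $A$. The normal equations, (3.7) and a chi-square bound give
$$\|\gamma^\circ-\gamma_z\|\le\frac{\|\xi_U\|}\kappa\lesssim\sqrt{\frac{|U|+\log p}N}.$$
Put $\gamma'=P\gamma^\circ$ and $\delta=(I-P)\gamma^\circ$. The same bound holds for $\|\gamma'-\gamma_z\|_\Sigma$ and $\|\delta\|_\Sigma$.

The law of $(X_U,y,z)$ is invariant under every $\Sigma$-isometry of $\mathbb R^U$ that fixes $\mathcal E$ pointwise, and least squares is equivariant. So the direction of $\delta$, when $\delta\ne0$, is uniform on the $\Sigma$-unit sphere of a space of dimension $|U|-2$. If $|U|=2$, then $\delta=0$. Otherwise, concentration on the sphere and a union bound over coordinates give
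$$\|\delta\|_\infty\lesssim\|\delta\|_\Sigma\min\Big\{1,\sqrt{\frac{\log p}{|U|-2}}\Big\}\lesssim\sqrt{\frac{\log p}N}.$$

Finally, let $j\notin U$. The column $X_j$ is a linear combination of the columns of $X_U$ plus a Gaussian vector that is independent of $(X_U,y)$ and has covariance at most $\Lambda I$. Hence $X_j^T(z-X\gamma^\circ)/N$ is conditionally centered Gaussian with variance at most $\Lambda/N$. For $j\in U$ this quantity is zero. A union bound and a sufficiently large $C_0$ complete the proof. ∎

## 3.5 Lower bound

Let $\Theta(q,d,B)$ be the set of vectors of length $B$ with exactly $q$ nonzero entries, each of magnitude at least $d$.

**Theorem 2.** *Let $\Sigma=I$, $2\le q\le\sqrt p$ and $r=\sqrt q\,d/B\le1$, and assume (A4). Every selector $\hat S$, even one that knows $f,q,d$ and $B$, satisfies*
$$\inf_{\beta^*\in\Theta(q,d,B)}P(\hat S=S)\le C\,\frac{1+n\,h_B(r)^2\,(1+r^2\log n)}{q\log p},$$
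*where $C$ is an absolute constant. The factor $1+r^2\log n$ can be omitted for additive-noise models, for the logistic model and for the sign model $y=\operatorname{sign}(x^T\beta^*)$.*

*Proof.* Put $\bar r=\sqrt{q-1}\,d/B$ and $\varrho=1-\bar r^2$. Let $\beta_1=B\sqrt\varrho$, which is at least $d$. Give the value $d$ to a uniformly chosen set of $q-1$ other coordinates, and zero to the rest. The logarithm of the number of choices is at least $(q/4)\log p$.

Under each choice, the index is $BZ$, where $Z=\sqrt\varrho\,x_1+\bar rG$ and $G\sim N(0,1)$ is independent of $x_1$. Let $Z'=\sqrt\varrho\,x_1+\bar rG'$ with an independent copy $G'$. Define
$$\bar f(y\mid x_1)=E_{G'}f(y\mid BZ'),\qquad \mathcal I=E\,\mathrm{KL}\big(f(\cdot\mid BZ)\,\|\,\bar f(\cdot\mid x_1)\big).$$
The reference density $\bar f$ does not depend on the choice. Fano's inequality therefore bounds the average success probability by
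$$\frac{4(n\mathcal I+\log2)}{q\log p}. \tag{3.16}$$

By (A4), we have $f(y\mid BZ')\ge f(y\mid BZ)/2$ for all $G'$ in an interval of length one containing $G$. Hence
$$\frac{f(y\mid BZ)}{\bar f(y\mid x_1)}\le e^{G^2+3}.$$
The elementary inequality $u\log u-u+1\le(2+\log_+u)(\sqrt u-1)^2$ and the convexity of $H^2$ give
$$\mathcal I\le E[(5+G^2)\Psi],$$
where $\Psi$ is as in (3.1), with $\bar r$ in place of $r$.

Introduce the independent standard normal variables
$$U=\frac{Z+Z'}{\sqrt{2(1+\varrho)}},\qquad V=\frac{Z-Z'}{\sqrt{2(1-\varrho)}}.$$
We have $G^2\le V^2+(G+G')^2/2$. The conditional mean of the last term given $(U,V)$ is at most $1+\bar r^2U^2$. Thus
$$\mathcal I\le E[(6+V^2+\bar r^2U^2)\Psi].$$

Regard $F=E\Psi$ as a function of the correlation $\varrho$. Differentiating the bivariate normal density gives
$$F'(\varrho)=E\Big[\Psi\Big\{\frac{U^2-1}{2(1+\varrho)}-\frac{V^2-1}{2(1-\varrho)}\Big\}\Big].$$
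By Section 3.1, $F$ is concave on $[0,1]$ with $F(1)=0$. Hence $-(1-\varrho)F'(\varrho)\le F(\varrho)$. It follows that $E[V^2\Psi]\le3E\Psi+\bar r^2E[U^2\Psi]$, and so
$$\mathcal I\le9\,h_B(\bar r)^2+2\bar r^2E[U^2\Psi]. \tag{3.17}$$

Since $\Psi\le2$, splitting at $U^2=4\log n$ gives
$$E[U^2\Psi]\le4h_B(\bar r)^2\log n+C/n.$$
As $\bar r\le r$, (3.16) and (3.17) prove the first assertion.

In an additive model, $\Psi$ depends only on $V$, so $E[U^2\Psi]=E\Psi$. For the logistic and sign models, Lemma 4 below gives $E[U^2\Psi]\le C\,E\Psi$. This proves the second assertion. ∎

# Chapter 4. Examples

## 4.1 Logistic and sign models

**Lemma 4.** *Let $0<r\le1$, let $Z,Z'$ and $\Psi$ be as in (3.1), and let $U$ be the standardized sum $Z+Z'$. With absolute implied constants, the logistic model satisfies*
$$h_B(r)^2\asymp E[(1+U^2)\Psi]\asymp\frac{B^2r^2}{(1+B)(1+Br)}.$$
*For the sign model, both expectations are of order $r$.*

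*Proof.* Put $M=B(Z+Z')/2$ and $D=B|Z-Z'|/2$. These variables are independent. The standard deviation of $M$ lies between $B/\sqrt2$ and $B$, and $D$ has the law of $Br|G|/\sqrt2$.

The derivative of $t\mapsto\arcsin\sqrt{e^t/(1+e^t)}$ is $1/\{4\cosh(t/2)\}$. Hence
$$\Psi=2-2\cos R\asymp R^2,\qquad R=\int_{M-D}^{M+D}\frac{dt}{4\cosh(t/2)}\le\frac\pi2 .$$

For the upper bound, note that $R\lesssim\min(D,1)$. The density of $M$, weighted by $1+U^2$, is at most $C/B$. Fubini's theorem and the bound $R\le D/2$ therefore give
$$E[(1+U^2)R\mid D]\lesssim\frac D{1+B}.$$
Combining these bounds, $E[(1+U^2)\Psi]\lesssim Br\min(Br,1)/(1+B)$.

For the lower bound, the event $Br/\sqrt2\le D\le\sqrt2Br$ has constant probability. If also $|M|\le\max(D,1)$, then $R\gtrsim\min(Br,1)$. Hence
$$E\Psi\gtrsim\min(Br,1)^2\,\min\Big\{1,\frac{\max(Br,1)}B\Big\}\asymp\frac{B^2r^2}{(1+B)(1+Br)}.$$
Letting $B\to\infty$ and using dominated convergence gives the result for the sign model. ∎

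## 4.2 Sample complexities

**Corollary 1.** *Let $2\le q\le\sqrt p$, $s=q$, $B\ge\sqrt q\,d$ and $n\le p^A$, and let $n^*$ be as in Table 4.1. For its last two rows, assume also that $p^{-A}B\le\sqrt q\,d\le1/2$. There are constants $c,C>0$, depending only on $\Lambda$ and $A$, such that for $p\ge C$:*

1. *if $n\ge Cn^*$ and (A1) holds, Algorithm 1 recovers $S$ with probability at least $1-C/p$, without knowing the link or the error density;*
2. *if $n\le cn^*$ and $\Sigma=I$, every selector fails with probability at least $1/2$ for some $\beta^*\in\Theta(q,d,B)$.*

| Model | $n^*$ |
|---|---|
| Logistic | $(1+B)(1+\sqrt q\,d)\,d^{-2}\log p$ |
| Sign (one-bit compressed sensing) | $\sqrt q\,(B/d)\log p$ |
| Additive Gaussian, Laplace or Huber noise of unit scale | $d^{-2}\log p$ |
| Additive uniform noise on $[-1,1]$, or standard exponential noise | $\sqrt q\,d^{-1}\log p$ |

Table 4.1: Sample complexity of exact selection. Huber noise has density proportional to the exponential of minus the Huber loss with threshold one.

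*Proof.* Apply Theorems 1 and 2 with $r=\sqrt q\,d/B$. It suffices to check that $n^*\asymp q\log p/h_B(r)^2$ and that the side conditions hold.

For the first two rows, use Lemma 4. In these models $h_B(r)^2\lesssim r$, so (3.6) forces $r\ge1/n\ge p^{-A}$. Condition (A4) holds because the links are monotone.

For the last two rows, direct integration shows that $H^2(f_0,f_0(\cdot-t))$ is of order $\min(t^2,1)$ and $\min(|t|,1)$, respectively. Averaging over $t\sim N(0,2qd^2)$ gives $h_B(r)^2\asymp qd^2$ and $h_B(r)^2\asymp\sqrt q\,d$. Each listed density has width greater than $1/2$ at half its maximum, so (A4) holds. ∎

Table 4.2 compares the logistic result with earlier approaches. Its two middle rows convert the rates discussed in Section 2.2 into our notation, omitting additional logarithms and design conditions.

| Approach | Order of sufficient sample size |
|---|---|
| Calibrated CCCP, with bounded covariates and a margin condition | $\gg q^2\,d^{-2}\log p$ |
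| Linear fit to the labels | $(1+B)^2\,d^{-2}\log p$ |
| Thresholding on the basis of an optimal $\ell_2$ bound | $q(1+B)(1+d)\,d^{-2}\log p$ |
| Corollary 1, which is also necessary | $(1+B)(1+\sqrt q\,d)\,d^{-2}\log p$ |

Table 4.2: Variable selection in the logistic model.

The new bound improves on the $\ell_2$ argument by a factor between $\sqrt q$ and $q$. It improves on the linear fit by the factor $(1+B)/(1+\sqrt q\,d)$, which is large when strong and weak coefficients occur together.

# Chapter 5. Conclusion

For well-conditioned Gaussian designs and parameters in a polynomial range, a convex negative log-likelihood is enough for exact selection in polynomial time at the Hellinger rate. The constants do not depend on the likelihood. For binary and additive-noise models, the algorithm does not need to know it. Under the conditions of Theorem 2, the sample size is optimal up to a constant for the logistic, sign and additive models, and up to a factor of order $1+r^2\log n$ for the others.

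The results have three limitations. The proofs use Gaussian covariates, so they do not contain the bounded-covariate setting of Choi [2019]. The likelihood must be correctly specified in case (I), and the optimal sample size requires $s\asymp q$. Finally, the running time is a polynomial of high degree, and we have not evaluated the algorithm numerically.
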